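# The Stationary Distribution of Partially Powered Data Augmentation in Linear Mixed-Effects Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Divide-and-conquer Bayesian methods split the data into $k$ subsets and raise each subset likelihood to the power $k$. Several samplers for latent variable models apply this power when they update the parameters, but not when they impute the latent variables. Their output is treated as a sample from the powered posterior. We find its actual distribution for the linear mixed-effects sampler of Srivastava and Xu, with unstructured random effects covariance and unknown error variance. The chain is geometrically ergodic, and its stationary distribution is asymptotically Gaussian with the wrong covariance. In a direction with fraction of missing information $\lambda$, the variance is too large by the factor $(1+k\lambda)/(1+\lambda)$. For the total variance due to the random effects, the factor is always at least $(k+2)/3$. The formula matches the growth in $k$ of the published simulation errors to within three percent. We also give an exact sampler whose cost per iteration is free of $k$, and determine the real powers for which its augmentation exists.

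**Key words:** Bernstein–von Mises theorem; Data augmentation; Divide-and-conquer; Fraction of missing information; Power posterior; Wishart distribution.

## 1 Introduction

Distributed Bayesian inference depends on a calibration step. When $n$ subjects are divided into $k$ subsets of size $m$, each subset likelihood is raised to the power $k$ so that the subset posterior has the spread of the full data posterior (Minsker et al., 2014). In a mixed-effects model the likelihood is an integral over the random effects, and the power does not pass through the integral. The sampler of Srivastava and Xu (2021) imputes the random effects without the power and then updates the parameters with it. We call it the *partially powered* (PP) sampler and ask what distribution its draws follow.

The question has practical consequences. The Location-Scatter Wasserstein Posterior (LS-WASP) algorithm of Srivastava and Xu takes its covariance matrix from these draws. The same device is used for logistic regression (Shyamalkumar and Srivastava, 2020) and varying coefficient models (Guhaniyogi et al., 2020). Miller and Dunson (2019) use it as an approximation for mixture models, with a power below one.

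Earlier theory falls into three groups. The first concerns the combination of exact subset posteriors (Li et al., 2017; Srivastava et al., 2018), and it applies to a sampler only if that sampler has the intended target. The second concerns Gibbs samplers whose stationary distribution is known to be the posterior (Sahu and Roberts, 1999; Jin and Hobert, 2021; Zhou et al., 2021; Ascolani and Zanella, 2024).

The third group concerns stochastic EM, which is formally the case $k=\infty$, and is the closest to our work. Nielsen (2000) approximates that chain by a Gaussian autoregression and obtains the limit of its stationary distribution under ergodicity and root-$m$ tightness conditions. Our local calculation follows his idea. The main work is to prove the corresponding conditions for the PP sampler. Its stationary density is unknown, its parameter space is not compact, and its underlying EM map has spurious fixed points.

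We obtain a Bernstein–von Mises theorem for the stationary distribution, with no assumption on the behavior of the chain. Where the fraction of missing information is $\lambda$, the sampler acts as if the power were $k(1+\lambda)/(1+k\lambda)$. For the total variance due to the random effects, the effective power is below three however large $k$ is. Consequently, the Wasserstein error of LS-WASP is at least of order $m^{-1/2}$, whereas the goal is $o(n^{-1/2})$.

We also repair the sampler. For integer $k$, one can impute $k$ copies of the latent variables (Doucet et al., 2002; Lele et al., 2007), but this cancels the saving from dividing the data. Zhao et al. (2014) avoid that cost for discrete latent variables by drawing sufficient statistics of the copies. We use the Gaussian version of their idea, show that it is the only augmentation of its form, and find the real powers for which it exists.

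## 2 Background on data augmentation with a powered likelihood

Consider one subset of $m$ subjects and a real power $k\ge1$, and put $n=km$. After the known error correlations are removed by whitening, the model is

$$y_i=X_i\beta+Z_iLb_i+e_i,\qquad b_i\sim N_q(0,I),\qquad e_i\sim N_{s_i}(0,vI),\qquad i=1,\ldots,m. \tag{1}$$

Here $\beta\in\mathbb R^p$, $L$ is lower triangular, and $D=LL^T$. We identify lower triangular matrices with the vectors of their free entries and write $|\cdot|$ for the Euclidean norm. Put

$$\psi=(L,v),\qquad\theta=(\beta,\psi),\qquad A_i=Z_i^TZ_i,\qquad V_i(\psi)=vI+Z_iDZ_i^T,\qquad \bar s=\frac1m\sum_is_i.$$

The priors are independent and proper: $\beta\sim N(\mu_\beta,\Sigma_\beta)$, $L\sim N(\mu_L,\Sigma_L)$, and $v\sim\text{Inverse-Gamma}(a_v,b_v)$. Write $J(H)=(H-\mu_L)^T\Sigma_L^{-1}(H-\mu_L)$. The *subset posterior* is proportional to the prior times the $k$th power of the likelihood of $y_1,\ldots,y_m$.

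The PP sampler (Srivastava and Xu, 2021, Section 3.2) moves from $\theta$ to $\theta'$ as follows.

(a) Draw $b_i\sim N_q(\mu_i,\Omega_i)$ independently, where
$$\Omega_i=(I+L^TA_iL/v)^{-1},\qquad \mu_i=\Omega_iL^TZ_i^T(y_i-X_i\beta)/v.$$

(b) Draw $\beta'$ with density proportional to its prior times
$$\exp\Big\{-\frac k2\sum_i(y_i-X_i\beta')^TV_i(\psi)^{-1}(y_i-X_i\beta')\Big\}.$$

(c) Draw $L'$ from the Gaussian density on lower triangular $H$ proportional to $\exp[-\{km\hat R(H)/v+J(H)\}/2]$, where
$$\hat R(H)=\frac1m\sum_i|y_i-X_i\beta'-Z_iHb_i|^2.$$

(d) Set $v'=\{km\hat R(L')+2b_v\}/\chi^2$, where $\chi^2$ is an independent chi-square variable with $km\bar s+2a_v$ degrees of freedom.

The order of the steps matters in a partially collapsed sampler (van Dyk and Park, 2008). We therefore also treat the *reordered* sampler, which performs (b) first and uses $\beta'$ in (a). It is an ordinary Gibbs sampler when $k=1$.

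A *sign change* multiplies some columns of $L$ by $-1$. It affects neither $D$ nor the likelihood. Draws are reported after the sign change that makes the diagonal of $L$ positive.

## 3 Exact data augmentation on the subsets

We first ask which imputations make steps like (c) and (d) exact. Let $\nu$ be a probability distribution of pairs $(u,S)$, where $u\in\mathbb R^q$ and $S$ is a positive semidefinite $q\times q$ matrix. Call $\nu$ a *$k$-augmentation* if, for all $s$, $r\in\mathbb R^s$ and $K\in\mathbb R^{s\times q}$,

$$\int e^{-\frac k2\{|r-Ku|^2+\operatorname{tr}(K^TKS)\}}\,\nu(du,dS)=\det(I+KK^T)^{-k/2}\,e^{-\frac k2r^T(I+KK^T)^{-1}r}. \tag{2}$$

With $r=(y_i-X_i\beta)/\sqrt v$ and $K=Z_iL/\sqrt v$, the right side times $(2\pi v)^{-ks_i/2}$ is the powered likelihood of subject $i$. The PP sampler uses the integrand with $S=0$.

Let $\mathrm{Wish}_q(\alpha,\Omega)$ be the distribution with $Ee^{-\operatorname{tr}(BS)/2}=\det(I+\Omega B)^{-\alpha/2}$ for $B\succeq0$. For $\Omega\succ0$, it exists if and only if $\alpha\in\{0,1,\ldots,q-1\}\cup(q-1,\infty)$ (Gindikin, 1975; Peddada and Richards, 1991).

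**Theorem 3.1** *A $k$-augmentation exists if and only if $k\in\{1,\ldots,q\}\cup(q,\infty)$. It is then unique: $u\sim N_q(0,I/k)$ and $kS\sim\mathrm{Wish}_q(k-1,I)$ independently. For these $k$, Algorithm 1 leaves the subset posterior invariant.*

> **Algorithm 1: Exact sampling on a subset.**
>
> 1. Draw $\beta'$ as in (b).
> 2. Draw $u_i\sim N_q(\mu_i,\Omega_i/k)$ and $kS_i\sim\mathrm{Wish}_q(k-1,\Omega_i)$ independently, with $\mu_i$ evaluated at $\beta'$.
> 3. Perform (c) and (d) with
> $$\hat R(H)=\frac1m\sum_i\big\{|y_i-X_i\beta'-Z_iHu_i|^2+\operatorname{tr}(H^TA_iHS_i)\big\}.$$

In particular, $S=0$ is possible only when $k=1$. The extra Wishart draw costs $O(q^3)$ per subject for every $k$, which is the order of the cost of forming $\Omega_i$. All proofs are in the supplementary materials.

## 4 Theoretical properties of the subset samplers

### 4.1 Assumptions

The dimensions $p$ and $q$ are fixed, $m\to\infty$, and $k$ may depend on $m$. We omit the index $i$ for a generic subject.

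1. The triples $(y_i,X_i,Z_i)$ are independent and identically distributed. Given the design, they follow (1) at $\theta_0=(\beta_0,L_0,v_0)$, where $v_0$ and the diagonal of $L_0$ are positive.
2. The size $s$ and the entries of $X$ and $Z$ are bounded. Moreover, $A\succeq aI$ for a constant $a>0$, $E(X^TX)\succ0$, and $\Pr(s>q)>0$.
3. The power satisfies $k\log^2m=o(m)$.

Assumption 2 allows unbalanced designs and covariates shared by $X$ and $Z$, such as an intercept. Assumption 3 is mild, because an average of subset estimators with bias of order $1/m$ already requires $k=o(m)$.

Write $V_0=V(\psi_0)$ and $I_\beta=E(X^TV_0^{-1}X)$. For a direction $h=(H,h_v)$, the observed and augmented information matrices for $\psi$ are given by

$$h^TI_{\rm obs}h=\tfrac12E\operatorname{tr}\big([V_0^{-1}\{Z(HL_0^T+L_0H^T)Z^T+h_vI\}]^2\big),$$

$$h^TI_{\rm aug}h=\frac{E\operatorname{tr}(H^TAH)}{v_0}+\frac{E(s)h_v^2}{2v_0^2}.$$

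The fraction of missing information is $F=I-I_{\rm aug}^{-1}I_{\rm obs}$. Define

$$\Gamma_k=(I+kF)(I+F)^{-1}I_{\rm obs}^{-1},\qquad \Sigma_k=\operatorname{diag}(I_\beta^{-1},\Gamma_k). \tag{3}$$

Powering is meant to reproduce $\Sigma_1/n$, the inverse Fisher information of $n$ subjects. Let $\hat\theta$ be the consistent root of the subset likelihood equations, and let $W_2$ be the Wasserstein distance of order two.

### 4.2 The distribution of the draws

**Theorem 4.1** *Under Assumptions 1 and 2, the following statements hold almost surely, conditionally on the data, for both the PP and the reordered sampler.*

*(i) There are a neighborhood $\mathcal N_0$ of $\theta_0$ and constants $c,C>0$ with the following property. For any powers $k\ge1$, starting points in $\mathcal N_0$, and times $C\log m\le t\le e^{cm}$, the Prokhorov distance between the law of $\sqrt m(\theta^{(t)}-\hat\theta)$ and $N(0,\Sigma_k/k)$ tends to zero.*

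*(ii) If Assumption 3 also holds, then for all large $m$ the chain is geometrically ergodic with a unique stationary distribution. A reported draw $\theta$ from this distribution satisfies*

$$W_2\big[\mathcal L\{\sqrt m(\theta-\hat\theta)\},\;N(0,\Sigma_k/k)\big]\to0.$$

The draws of $\psi$ thus have asymptotic covariance $\Gamma_k/n$ in place of $\Gamma_1/n$. For a smooth function of $\psi$ with gradient $g\ne0$ at $\psi_0$, define its *inflation* as $g^T\Gamma_kg/g^T\Gamma_1g$. If $g^TF=\lambda g^T$, the inflation is $(1+k\lambda)/(1+\lambda)$.

**Proposition 4.2** *Let Assumptions 1 and 2 hold and $k>1$.*

*(i) The eigenvalues of $F$ lie in $(0,1)$. Every inflation is strictly between $1$ and $(k+1)/2$, and it grows linearly in $k$.*

*(ii) The inflation of $E\operatorname{tr}(ZDZ^T)$, the total variance due to the random effects, is at least $(k+2)/3$.*

*(iii) As $v_0\to0$, the inflation of every such function of $D$ tends to $(k+1)/2$.*

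The next result carries the error through the combination step. It also shows that the intended covariance can be recovered from the PP chain itself.

**Corollary 4.3** *Let Assumptions 1–3 hold on each of $k\ge2$ subsets of size $m$, and apply LS-WASP to the stationary distributions of the subset samplers. The following statements hold almost surely.*

*(i) The covariance $\overline V_L$ of the combined draws of $L$ satisfies $n\overline V_L=(\Gamma_k)_{LL}+o(k)$. For some $c>0$, their $W_2$ distance from any distribution with covariance $\{(\Gamma_1)_{LL}+o(1)\}/n$ is eventually at least $cm^{-1/2}$.*

*(ii) On any subset, the stationary covariances $\Lambda_j=\operatorname{cov}(\psi^{(t+j)},\psi^{(t)})$ satisfy*
$$n(\Lambda_0+\Lambda_1)(\Lambda_0+k\Lambda_1)^{-1}\Lambda_0\to I_{\rm obs}^{-1}.$$

The Monte Carlo guarantee of Srivastava and Xu (2021, Theorem 4.1) presupposes that the subset chains target the subset posteriors. The error in Corollary 4.3(i) comes from the failure of that premise, so longer runs do not reduce it. Algorithm 1 removes the inflation and needs only logarithmically many iterations from a nearby start.

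**Corollary 4.4** *Let Assumptions 1 and 2 hold, let $k$ be an integer, and start Algorithm 1 in $\mathcal N_0$. Almost surely, $\sqrt n(\theta^{(t)}-\hat\theta)$ converges in distribution to $N(0,\Sigma_1)$ whenever $C\log n\le t\le e^{cn}$.*

## 5 Comparison with published experiments

Srivastava and Xu (2021, Table 1) report the Gaussian $W_2$ error of LS-WASP for entries of $D$, with $n=50{,}000$ and $v_0=0.01$. Since $v_0$ is small, Proposition 4.2(iii) suggests a covariance that is $(k+1)/2$ times too large. The error would then be proportional to $\sqrt{(k+1)/2}-1$. Dividing by the value at $k=50$ leaves no constant to fit.

Table 1: Errors for $D$ under disjoint partitions, relative to the error at $k=50$.

| | $k=100$ | $k=150$ | $k=200$ |
|---|---|---|---|
| Predicted | 1.508 | 1.899 | 2.229 |
| Reported, 2-dimensional | 1.517 | 1.925 | 2.268 |
| Reported, 4-dimensional | 1.521 | 1.934 | 2.283 |
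| Reported, 6-dimensional | 1.522 | 1.936 | 2.287 |

The ratios agree to within three percent. This is only an illustration. We ran no new simulations and do not compare absolute errors. Their random designs can also be singular, and their $k$ is not small relative to $m$.

## 6 Discussion

The inflation has a simple source. Powering shrinks the noise of the parameter update to order $n^{-1/2}$, while the noise of the imputation stays at order $m^{-1/2}$. Algorithm 1 shrinks both.

Our results assume fixed dimensions, a nonsingular $D_0$, and full column rank of each $Z_i$. We do not bound the mixing time from an arbitrary start, and we do not know whether Theorem 4.1(ii) needs Assumption 3. We expect the formula for $\Gamma_k$ to hold in other regular latent variable models, but have proved it only for (1).

## Supplementary Materials

Throughout, $c$ and $C$ are positive constants free of $m$ and $k$, and $m$ is sufficiently large. The transition kernel, before any sign change, is $P$.

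### S.1 Proof of Theorem 3.1

Take $s=q$ in (2) and integrate over $r$. Tonelli's theorem gives

$$\int e^{-\frac k2\operatorname{tr}(K^TKS)}\,d\nu=\det(I+K^TK)^{-(k-1)/2}.$$

Hence $kS\sim\mathrm{Wish}_q(k-1,I)$, which forces the stated values of $k$.

Multiplied by $e^{k|r|^2/2}$, the left side of (2) is the Laplace transform of $(u,uu^T+S)$. Its arguments $(K^Tr,K^TK)$ cover an open set, so $\nu$ is unique.

For the stated $\nu$, integration over $u$ gives $\det(I+K^TK)^{-1/2}e^{-\frac k2r^T(I+KK^T)^{-1}r}$. Integration over $S$ supplies the remaining power of the determinant, which proves (2).

Thus (2) defines a joint distribution of $\theta$ and the pairs $(u_i,S_i)$ whose $\theta$-marginal is the subset posterior. Exponential tilting of $\nu$ gives the conditionals in step 2. Steps 1 and 2 draw $\beta$ and all pairs jointly given $\psi$, and step 3 uses the full conditionals of $L$ and $v$. ∎

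### S.2 The data and a single iteration

Let $\hat\beta(\psi)$ be the generalized least squares estimator, and put

$$\Delta(\psi)=\sum_i|V_i(\psi)^{-1/2}X_i\{\hat\beta(\psi)-\beta_0\}|^2.$$

We use three properties of the data.

- **(R1)** Empirical averages of continuous functions with polynomial growth in $y$ converge to their expectations. For jointly continuous families with a common such bound, the convergence is then uniform on compact parameter sets.
- **(R2)** For all $\beta,d_1,\ldots,d_m$, we have $\sum_i|y_i-X_i\beta-Z_id_i|^2\ge cm$.
- **(R3)** For $|L|\le m^7$, we have $\Delta(L,1)\le C\log m$.

Property (R1) follows from weak convergence and convergence of moments, so it involves only countably many averages. Given the design, the minimum in (R2) is $v_0$ times a chi-square variable with at least $\sum_i(s_i-q)-p$ degrees of freedom.

For (R3), $\Delta(L,1)$ is stochastically at most $C\chi^2_p$, because $V_0\preceq CV(L,1)$. When $m^{-1}\sum_iX_i^TX_i\succeq cI$ and $m^{-1}\sum_i|y_i|^2\le C$, its Lipschitz constant on $|L|\le m^7$ is polynomial in $m$. A union bound over a net of polynomial size gives (R3).

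With suitable constants, each of these events fails with probability $O(m^{-3})$. By the Borel–Cantelli lemma, (R1)–(R3) hold almost surely, simultaneously on up to $m$ subsets. Fix such data.

Let $\beta^\circ$ be the value of $\beta$ used in (a). It equals $\beta$ for the PP sampler and $\beta'$ for the reordered sampler. Given $\beta'$, the mean of $\hat R(H)$ is

$$R_m(H)=\frac1m\sum_i\big\{|y_i-X_i\beta'-Z_iH\mu_i|^2+\operatorname{tr}(H^TA_iH\Omega_i)\big\}.$$

Write $R(H\mid\psi)$ for its limit at $\beta^\circ=\beta'=\beta_0$. Since $y-X\beta_0$ has mean zero given the design,

$$\lim_m R_m(H)=R(H\mid\psi)+\text{a quadratic form in }(\beta^\circ-\beta_0,\ \beta'-\beta_0). \tag{4}$$

Define

$$U(\psi)=\tfrac12E\big[\log\det V(\psi)+\operatorname{tr}\{V(\psi)^{-1}V_0\}\big],\qquad Q(\psi'\mid\psi)=\frac{E(s)}2\log v'+\frac{R(L'\mid\psi)}{2v'}.$$

The only critical point of $Q(\cdot\mid\psi)$ is its minimizer $M(\psi)$, the population EM update. The EM inequality (Dempster et al., 1977) states that

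$$U(\psi')-U(\psi)\le Q(\psi'\mid\psi)-Q(\psi\mid\psi). \tag{5}$$

The two sides have the same gradient at $\psi'=\psi$. Thus the fixed points of $M$ are the critical points of $U$, and $M$ strictly decreases $U$ elsewhere. Differentiating the identities $\nabla_1Q(M\psi\mid\psi)=0$ and $\nabla_1Q(\psi\mid\psi)=\nabla U(\psi)$ shows that $M$ has derivative $F$ at $\psi_0$.

Define $\Phi_m(\theta)$ by removing the noise and the priors from one iteration:

$$\beta'=\hat\beta(\psi),\qquad L'=\operatorname{argmin}R_m,\qquad v'=\min R_m/\bar s.$$

Its fixed points solve the likelihood equations. For the actual iteration, write $\theta'=\Phi_m(\theta)+\varepsilon$.

**Lemma S.1** *Assume (R1).*

*(i) The maps $\Phi_m$ and their derivatives converge locally uniformly to those of a map $\Phi$ whose first component is $\beta_0$. Moreover, $\Phi(\beta_0,\psi)=(\beta_0,M\psi)$, and the derivative of $\Phi$ at $\theta_0$ is $\bar F=\operatorname{diag}(0,F)$.*

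*(ii) Uniformly for $\theta$ in a compact set and $k\ge1$, we have $\Pr(|\varepsilon|>x)\le Ce^{-cmx^2}$ for $0<x\le1$.*

*(iii) If $\theta\to\theta_0$ and $1/k\to\kappa$, then*
$$\sqrt m\,\varepsilon\Rightarrow N\big[0,\operatorname{diag}\{\kappa I_\beta^{-1},(F+\kappa I)I_{\rm aug}^{-1}\}\big].$$

*Proof.* Part (i) follows from (R1) and (4), since the matrices being inverted have positive definite limits.

Let $\xi$ and $\zeta$ be the standard Gaussian vectors used in (b) and (c). Near the origin, $\varepsilon$ is a smooth function of

$$\frac{\xi}{\sqrt{km}},\qquad \hat R-R_m,\qquad\frac{\zeta}{\sqrt{km}},\qquad\frac{\chi^2}{km\bar s}-1,\qquad\frac1{km}.$$

This function vanishes at the origin and has uniformly bounded first and second derivatives.

Given $\beta'$ in a bounded set, each coefficient of $\hat R-R_m$ is a centered quadratic polynomial in $mq$ standard Gaussian variables. Its linear part has variance $O(1/m)$, and its quadratic part has operator norm $O(1/m)$. Bernstein's inequality gives it the tail bound in (ii). The other four inputs obey the same bound, which proves (ii).

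For (iii), expand to first order. We obtain $\sqrt m\,\varepsilon_\beta=k^{-1/2}I_\beta^{-1/2}\xi+o_P(1)$. By (4), the coefficient of $\xi$ in $\sqrt m\,\varepsilon_\psi$ tends to zero. Hence

$$\sqrt m\,\varepsilon_\psi=I_{\rm aug}^{-1}\frac1{\sqrt m}\sum_i\{g_i-E(g_i\mid\beta')\}+k^{-1/2}I_{\rm aug}^{-1/2}\binom{\zeta}{\zeta_0}+o_P(1).$$

Here $g_i$ is the augmented data score for $\psi$ at $\theta_0$, and $-\zeta_0$ is the standardized $\chi^2$ variable.

Given $\beta'$, the $g_i$ are independent and have bounded average fourth moment. By (R1) and the law of total variance, their average covariance tends to $I_{\rm aug}-I_{\rm obs}$. Lyapunov's theorem applies. The variables $\zeta$ and $\zeta_0$ are independent of the rest, and $I_{\rm aug}^{-1}(I_{\rm aug}-I_{\rm obs})I_{\rm aug}^{-1}=FI_{\rm aug}^{-1}$. ∎

### S.3 Proof of Proposition 4.2

Suppose $h^TI_{\rm obs}h=0$. Then $h_v=0$ because $\Pr(s>q)>0$. The matrix $L_0^{-1}H$ is therefore both triangular and skew-symmetric, so $h=0$.

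Suppose next that $h^T(I_{\rm aug}-I_{\rm obs})h=0$. With $e=y-X\beta_0-ZL_0b$, the expression $e^TZHb/v_0+h_v|e|^2/(2v_0^2)$ must be constant in $b$ for almost every $y$. Its linear term gives $H=h_vL_0/v_0$, and its quadratic term then gives $h_v=0$.

The eigenvalues of $F$ thus lie in $(0,1)$. Part (i) follows from (3), since $F$ is self-adjoint for the inner product defined by $I_{\rm aug}$.

The gradient in (ii) is proportional to $g=I_{\rm aug}h$, where $h=(L_0,0)$. If $x_j$ are the eigenvalues of $ZD_0Z^T/v_0$, then

$$h^TI_{\rm obs}h=E\sum_j\frac{2x_j^2}{(1+x_j)^2}\le\frac12E\sum_jx_j=\frac12h^TI_{\rm aug}h.$$

Define the spectral measure $\mu$ by $\int f\,d\mu=h^TI_{\rm aug}f(F)h$. The last display says that $\int(2\lambda-1)\,d\mu\ge0$. Since $1/(1-\lambda^2)$ is increasing and equals $4/3$ at $\lambda=1/2$,

$$g^T\Big(\Gamma_k-\frac{k+2}3\Gamma_1\Big)g=\frac{k-1}3\int\frac{2\lambda-1}{1-\lambda^2}\,d\mu\ge\frac{4(k-1)}9\int(2\lambda-1)\,d\mu\ge0.$$

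For (iii), rewrite (3) as

$$\Gamma_k=\frac{k+1}2I_{\rm obs}^{-1}-\frac{k-1}2(2I_{\rm aug}-I_{\rm obs})^{-1}.$$

The last inverse is at most $I_{\rm aug}^{-1}$, whose $L$ block is $O(v_0)$. The $L$ block of $I_{\rm obs}$ stays bounded because $Z^TV_0^{-1}Z\preceq D_0^{-1}$. Therefore $(I_{\rm obs}^{-1})_{LL}\succeq cI$, and the first term dominates. ∎

### S.4 Proof of Theorem 4.1(i)

Use the norm $(|\beta|^2+\psi^TI_{\rm aug}\psi)^{1/2}$, in which $\|\bar F\|<1$. Fix $\rho$ with $\|\bar F\|<\rho<1$. By Lemma S.1(i), there is a closed ball $\mathcal N_0$ of small radius $\delta$ about $\theta_0$ on which $\Phi_m$ is $\rho$-Lipschitz. Its image lies in the concentric ball of radius $(1+\rho)\delta/2$. The fixed point in this ball is $\hat\theta$, and $\hat\theta\to\theta_0$.

Define a *truncated chain* by replacing $\varepsilon$ with zero whenever its norm exceeds $(1-\rho)\delta/2$. This chain stays in $\mathcal N_0$. By Lemma S.1(ii), for some $c_0>0$ it agrees with the original chain for $t$ steps with probability at least $1-te^{-c_0m}$.

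Let $x_t=\sqrt m(\theta^{(t)}-\hat\theta)$ for the truncated chain. Lemma S.1(ii) gives

$$\|x_{t+1}\|_{L^4}\le\rho\|x_t\|_{L^4}+C.$$

Hence $x_t$ is bounded in $L^4$ after $O(\log m)$ steps, uniformly in the starting point.

Pass to a subsequence on which $1/k\to\kappa$. For fixed $j$ and $t\ge C\log m$, linearization gives

$$x_t=\bar F^jx_{t-j}+\sum_{l=0}^{j-1}\bar F^l\sqrt m\,\varepsilon_{t-l}+o_P(1).$$

Apply Lemma S.1(iii) conditionally at each step. The $j$ noise terms converge jointly to independent Gaussian vectors. The first term is $O(\rho^j)$ in $L^4$. Letting $j\to\infty$ gives a Gaussian limit with $\beta$ block $\kappa I_\beta^{-1}$ and $\psi$ block

$$\sum_{l\ge0}F^l(F+\kappa I)I_{\rm aug}^{-1}(F^T)^l=(F+\kappa I)(I-F^2)^{-1}I_{\rm aug}^{-1}=\lim\Gamma_k/k.$$

We used $I_{\rm aug}^{-1}F^T=FI_{\rm aug}^{-1}$ and $(I-F)^{-1}I_{\rm aug}^{-1}=I_{\rm obs}^{-1}$.

For the truncated chain, the $L^4$ bound upgrades this to convergence in $W_2$. The same argument for $(x_t,x_{t+1})$ gives the lag-one covariance $\bar F\Sigma_k/k+o(1)$. The coupling proves (i) with $c=c_0/2$. ∎

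The map $\Phi_m$ commutes with sign changes, so the argument also applies at every sign change of $\theta_0$. Let $\mathcal N$ be the union of the resulting $2^q$ balls. Then

$$P(\theta,\mathcal N^c)\le e^{-c_0m},\qquad\theta\in\mathcal N. \tag{6}$$

The next two sections show that reaching $\mathcal N$ is much more likely than leaving it.

### S.5 Passing the spurious fixed points

The function $U$ has critical points at singular $L$, for example at $L=0$. We do not assume that they are isolated or nondegenerate. We handle them with a cost function in the manner of Freidlin and Wentzell (2012).

**Lemma S.2** *For every compact set $\mathcal K$ and $\epsilon>0$, there is $T$ such that, for all large $m$, the chain started anywhere in $\mathcal K$ hits $\mathcal N$ within $T$ steps with probability at least $e^{-\epsilon m}$.*

*Proof.* Let $\omega(\psi)$ be the infimum of those $\epsilon$ for which the conclusion holds on some neighborhood of $(\beta_0,\psi)$ and its sign changes. The function $\omega$ is upper semicontinuous and sign invariant, and $\omega(\psi_0)=0$.

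One iteration from $\theta\in\mathcal K$ ends near $\Phi(\theta)$ with probability tending to one, and the first component of $\Phi(\theta)$ is $\beta_0$. By compactness, it suffices to prove $\omega\equiv0$.

*Step 1: a change of measure.* We claim that, for $\psi$ and $\tilde\psi$ in a compact set,

$$\omega(\psi)\le\omega(M\tilde\psi)+C|\psi-\tilde\psi|^2. \tag{7}$$

Start within $\eta$ of $(\beta_0,\psi)$. With probability tending to one, $|\beta'-\beta_0|\le\eta$; condition on such a $\beta'$. Let $\tilde P$ describe the iteration in which the $b_i$ are imputed at $(\beta_0,\tilde\psi)$ instead.

Fix a neighborhood $O$ of $(\beta_0,M\tilde\psi)$. For small $\eta$, we have $\tilde P(O)\to1$ uniformly in the start and in $\beta'$. The formula for the divergence between Gaussian distributions gives

$$\mathrm{KL}(\tilde P\,\|\,P)\le Cm(|\psi-\tilde\psi|^2+\eta^2).$$

Now use $\tilde P(O)\log\{1/P(O)\}\le\mathrm{KL}(\tilde P\,\|\,P)+\log2$ and the Markov property. The same bounds hold after sign changes. Letting $\eta\to0$ proves (7).

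*Step 2: the lowest level with positive cost.* Up to a constant,

$$2U(\psi)=E\sum_j(\log x_j+1/x_j),$$

where $x_j$ are the eigenvalues of $V_0^{-1}V(\psi)$. By Assumption 2, $U$ is real analytic and has compact sublevel sets. A real analytic function has finitely many critical values on a compact set (Souček and Souček, 1972).

Every limit point $\psi_\infty$ of $M^t\psi$ is critical, because $M$ is continuous and strictly decreases $U$ elsewhere. Inequality (7) with $\tilde\psi=\psi$ and upper semicontinuity give $\omega(\psi)\le\omega(\psi_\infty)$.

Suppose $\omega\not\equiv0$. Among the critical points with $\omega>0$, choose $\psi_*=(L_*,v_*)$ with the smallest value of $U$. Then $\omega=0$ on $\{U<U(\psi_*)\}$. By (7), it also vanishes on the closure $\mathcal C$ of this set.

*Step 3: $\mathcal C$ contains a point with the same $D$ and $v$ as $\psi_*$.* Since $\omega(\psi_*)>0$, we have $(D_*,v_*)\ne(D_0,v_0)$. Along the segment from $(D_*,v_*)$ to $(D_0,v_0)$, every $x_j$ moves linearly toward one. With positive probability they are not all equal to one, so $U$ strictly decreases. Taking a limit of Cholesky factors along the segment gives $(L^\dagger,v_*)\in\mathcal C$ with $L^\dagger L^{\dagger T}=D_*$.

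*Step 4: moving between factors.* Any two lower triangular factors of a matrix $D$ are joined, up to a sign change, by a piecewise smooth path of such factors. We prove this by induction on $q$.

If $D_{11}>0$, the first columns agree up to sign, and the induction applies to the trailing blocks. If $D_{11}=0$, the first rows vanish. In each factor, rotate column 1 against columns $j=2,\ldots,q$ in turn, each time until its $j$th entry is zero. Both columns vanish above row $j$ during the rotation, so the factor remains triangular. The first columns are now zero, and the induction applies again.

Follow such a path from $\psi_*$ until it first meets the sign invariant set $\mathcal C$. The function $U$ is constant along the path. Every earlier point is therefore a local minimizer of $U$, and hence a fixed point of $M$. The endpoint is fixed by continuity.

Divide this path, of length $\ell$, into $N$ equal pieces. Applying (7) to each piece gives $\omega(\psi_*)\le C\ell^2/N$. Since $N$ is arbitrary, this contradicts $\omega(\psi_*)>0$. ∎

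### S.6 Returning from distant states

Assumption 3 is now in force, so $km\le m^2$. Define

$$Y(\theta)=1+|\beta|^2+|L|^2+v^2+m^5v^{-2},\qquad\mathcal B=\{Y\le m^{10}\}.$$

**Lemma S.3** *We have $PY\le\frac34Y$ outside $\mathcal B$. On $\mathcal B$, we have $PY\le m^{10}$ and $PY^2\le m^C$. The chain is geometrically ergodic, and its unique stationary distribution $\pi$ satisfies $\pi Y<\infty$.*

*Proof.* The quadratic criteria in (b) and (c) exceed their minima by $|\xi|^2$ and $|\zeta|^2$ at the values drawn. Compare these minima with the values at $\mu_\beta$ and at $H=0$. This gives

$$|\beta'|^2\le C(1+km/v+|\xi|^2),$$

$$km\hat R(L')/v+J(L')\le C\{1+km(1+|\beta'|^2)/v\}+|\zeta|^2. \tag{8}$$

Step (d) then gives

$$2b_v/\chi^2\le v'\le C\{km(1+|\beta'|^2)+v(1+|\zeta|^2)\}/\chi^2. \tag{9}$$

The degrees of freedom of $\chi^2$ are of order $km$. Consequently,

$$PY\le Cm^4v^{-2}+Cv^2/m^2+Cm^9\le Y/2+Cm^9.$$

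The bounds on $PY$ follow. Higher moments in the same inequalities give the bound on $PY^2$.

The transition density is positive and, by Fatou's lemma, jointly lower semicontinuous. The chain is therefore irreducible and aperiodic, and the compact set $\mathcal B$ is small. Geometric drift toward a small set implies the remaining claims (Meyn and Tweedie, 2009, Theorems 14.3.7 and 15.0.1). ∎

**Lemma S.4** *There is a fixed compact set that the chain, started anywhere in $\mathcal B$, hits within $C\log m$ steps with probability at least $e^{-Ck\log^2m}$.*

*Proof. Step 1: controlling $\beta$ and $v$.* By (R2), there is $c_1>0$ such that $v'\ge c_1$ with probability tending to one, uniformly in $\theta$. By Markov's inequality, one step from $\mathcal B$ also gives $|L'|,v'\le m^6$ with probability tending to one. Consider states satisfying these bounds.

Fix $\eta\in(0,1)$, and call an iteration *centered* if $|\beta'-\beta_0|\le\eta$. The vector $\beta'-\beta_0$ is Gaussian, with mean $d$ and covariance $\Sigma\preceq\Sigma_\beta$. By (R3) and $\Delta(L,v)=\Delta(L/\sqrt v,1)/v$,

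$$d^T\Sigma^{-1}d\le2k\Delta(\psi)+C\le Ck\log m.$$

For a symmetric set $O$, we have $N(d,\Sigma)(O)\ge e^{-d^T\Sigma^{-1}d/2}N(0,\Sigma)(O)$. Thus an iteration is centered with probability at least $m^{-Ck}$.

Given that it is centered, (8) and (9) show that, with probability tending to one,

$$|L'|\le C\sqrt{km},\qquad c_1\le v'\le C(1+v/\sqrt m).$$

A bounded number of such iterations brings the chain into

$$\mathcal G=\{|\beta-\beta_0|\le\eta,\ \ |L|\le C_1\sqrt{km},\ \ c_1\le v\le C_1\},$$

and further ones keep it there. The constants $c_1$ and $C_1$ do not depend on $\eta$.

*Step 2: a uniform gain when $L$ is large.* Put

$$f(H)=\frac{R(H\mid\psi)}{2v}+\frac{J(H)}{2km},\qquad B=(I+L^TL)^{1/2},\qquad K=LB^{-1}.$$

The operator norm of $K$ is at most one. The vector $Bb_i$ has covariance $(I-K^TK+K^TA_iK/v)^{-1}$, which lies between $cI$ and $CI$ on $\mathcal G$. Its mean is this matrix times $K^TZ_i^T(y_i-X_i\beta^\circ)/v$. Together with $R(H\mid\psi)\ge v_0E(s-q)$, this gives

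$$c(1+|HB^{-1}|^2)\le R(H\mid\psi)\le C(1+|HB^{-1}|^2). \tag{10}$$

In particular, $f(L)\le C$.

We claim that there are $\gamma,r_0>0$, free of $m$, $k$ and $\eta$, such that $\min f\le f(L)-\gamma$ on $\mathcal G\cap\{|L|\ge r_0\}$. Otherwise there is a sequence with $|L|\to\infty$, $L/|L|\to L_\infty$, and $f(L)-\min f\to0$.

Take the reduced echelon basis $u_1,\ldots,u_r$ of the column space of $L_\infty$, with leading indices $j_1,\ldots,j_r$. Let $G$ have column $j_l$ equal to $u_l$ and all other columns zero. Then $G$ is a lower triangular projection onto that space. In particular, $GL$ is an admissible direction and $GL_\infty=L_\infty$.

Put $\Psi=(vA^{-1}+D)^{-1}$ and $\Xi=v_0A^{-1}+D_0$. Up to terms free of $L$,

$$2U=E\{-\log\det\Psi+\operatorname{tr}(\Psi\Xi)\}.$$

Since $D\Psi=I-vA^{-1}\Psi$, the derivative of $U$ in the direction $GL$ is

$$E\operatorname{tr}\{(I-vA^{-1}\Psi)(I-\Xi\Psi)G\}.$$

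Both $\Psi$ and $\Psi L$ are uniformly bounded. Hence $\Psi L_\infty\to0$ and $\Psi G\to0$, so this derivative tends to $\operatorname{tr}G=r\ge1$. By (5), it is also the derivative of $R(\cdot\mid\psi)/(2v)$ at $L$.

The derivative of $J$ in the same direction is $2|L|^2\{L_\infty^T\Sigma_L^{-1}L_\infty+o(1)\}$, which is eventually positive. The second derivative of the quadratic $f$ in this direction is bounded, by (10) and $|L|^2\le C_1^2km$. Thus $f(L)-\min f$ stays away from zero. This contradiction proves the claim.

*Step 3: the chain realizes the gain.* Consider a centered iteration from $\mathcal G\cap\{|L|\ge r_0\}$, and view $\hat R$ as a polynomial in $HB^{-1}$. The distribution of its coefficients depends only on $(K,v,\beta^\circ,\beta')$, which ranges over a compact set. Their variances are $O(1/m)$, and their means converge uniformly by (R1).

By (10), with probability tending to one uniformly,

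$$|\hat R(H)/R(H\mid\psi)-1|\le C\eta\quad\text{for all }H.$$

The draw $L'$ minimizes the empirical version of $f$ up to $|\zeta|^2/(2km)$. With probability tending to one, therefore,

$$f(L')\le f(L)-\gamma+C\eta,\qquad v'=\{1+O(\eta)\}R(L'\mid\psi)/E(s).$$

The second relation gives $Q(L',v'\mid\psi)\le Q(L',v\mid\psi)+C\eta$.

Choose $\eta$ small. By (5), the quantity $U(\psi)+J(L)/(2km)$ then decreases by at least $\gamma/2$. It is bounded below and is at most $C\log m$ on $\mathcal G$. Hence $|L|\le r_0$ after at most $C\log m$ such iterations, each of which has probability at least $m^{-Ck}/2$. ∎

### S.7 Proof of Theorem 4.1(ii)

Lemma S.3 gives the ergodicity. Lemmas S.2 and S.4, Assumption 3 and (6) imply

$$P^m(\theta,\mathcal N)\ge e^{-c_0m/2},\qquad\theta\in\mathcal B.$$

Under stationarity, the probability of being in $\mathcal N^c$ at time 0 and in $\mathcal N$ at time $m$ equals that of being in $\mathcal N$ at time 0 and in $\mathcal N^c$ at time $m$. The latter is at most $me^{-c_0m}$ by (6). Hence

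$$\pi(\mathcal B\setminus\mathcal N)\le me^{-c_0m/2}.$$

Put $Y_0=Y1_{\mathcal N^c}$. Lemma S.3, together with (6) and the Cauchy–Schwarz inequality on $\mathcal N$, gives

$$PY_0\le\tfrac34Y_0+m^{10}1_{\mathcal B\setminus\mathcal N}+m^Ce^{-c_0m/2}.$$

Integrating with respect to $\pi$ shows that $\pi Y_0\le e^{-cm}$.

Start the chain from $\pi$, and couple it for $m+1$ steps with the truncated chain of the ball in which it starts. If it starts outside $\mathcal N$, start the truncated chain at $\theta_0$. The two chains differ with exponentially small probability.

The truncated chain is bounded, and $\int_{\mathcal N^c}|\theta|^2\,d\pi\le\pi Y_0$. The mean square difference of the reported draws at times $m$ and $m+1$ is therefore exponentially small. The $W_2$ limit and the lag-one covariance from Section S.4 thus hold for the stationary chain. ∎

### S.8 Proofs of Corollaries 4.3 and 4.4

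Properties (R1)–(R3) hold simultaneously on all subsets. By Theorem 4.1(ii), $m$ times the stationary covariance of $L$ equals $(\Gamma_k/k)_{LL}+o(1)$, uniformly over the subsets.

The LS-WASP covariance is that of the barycenter of the centered Gaussian distributions with these covariances. If all inputs lie within $\epsilon$ of one distribution in $W_2$, their barycenter lies within $2\epsilon$ of it, by minimality and the triangle inequality. This proves the expansion of $\overline V_L$.

Distributions with covariances $\Sigma$ and $\Sigma'$ are at $W_2$ distance at least $|\sqrt{\operatorname{tr}\Sigma}-\sqrt{\operatorname{tr}\Sigma'}|$. Also,

$$\Gamma_k-\Gamma_1=(k-1)F(I+F)^{-1}I_{\rm obs}^{-1}\succeq c(k-1)I.$$

These facts give the lower bound in Corollary 4.3(i).

For part (ii), substitute $m\Lambda_0=\Gamma_k/k+o(1)$ and $m\Lambda_1=F\Gamma_k/k+o(1)$. The inversion is stable because $(k^{-1}I+F)\Gamma_k/k$ has an inverse bounded uniformly in $k$.

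For Corollary 4.4, replicate every subject $k$ times. The mean and empirical covariance of the $k$ imputations for a subject have the distribution of $(u_i,S_i)$. Algorithm 1 is therefore the reordered sampler with power one on these $n$ subjects. Replication preserves (R1) and $\hat\theta$, and (R1) is the only property of the data used in Section S.4. That argument applies with $(m,k)$ replaced by $(n,1)$. ∎
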